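# Sharp Asymptotics of Receptive Field versus Dynamic Range in On-Grid Sparse Deconvolution with the Ricker Wavelet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fast sparse coder decides whether a spike is present by reading a short window of data. Pereg, Cohen and Vassiliou normalize the data locally to make this decision insensitive to the ratio $\Gamma$ between the largest and smallest spike amplitudes. We determine how large a ratio any method can tolerate if it reads the samples within distance $R$ of the spike. The spikes lie on the sampling grid, at least $\Delta$ samples apart. The pulse is the known, untruncated Ricker wavelet $(1-2ak^2)e^{-ak^2}$, and the noise is at most a sufficiently small fixed fraction of the smallest allowed amplitude. For every fixed $a>0$ and $\Delta\ge3$, the largest tolerable ratio is $\exp\big((1+o(1))\,a\Delta(\Delta-2)R^2/4\big)$ as $R\to\infty$. For $\Delta\le2$ it is only exponential in $R$, and we identify the base. The same exponential limit applies to thresholded linear filters at every separation. The quadratic law extends to Gaussian-tailed pulses that satisfy a condition on the zeros of their transfer function. The detector that attains this law is a consistency test, and we do not claim that it is fast.

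## I. Introduction

In convolutional sparse coding with one filter, an observed signal is modeled as $y=g*x+e$, where $g$ is a pulse, $x$ is a sparse sequence of spikes, and $e$ is noise. In seismic inversion, $x$ is the reflectivity and $g$ is commonly a Ricker wavelet. Spike amplitudes can differ greatly, so a weak reflection may lie under the tail of a strong one.

Pereg, Cohen and Vassiliou [1] address this imbalance by receptive field normalization (RFN), which divides each sample by a local energy before correlating and thresholding. Their Theorem 2 states that, without noise and with at most one spike per stripe, one iteration finds the support at *any* amplitude ratio. That statement concerns filters of finite length whose shifted copies do not overlap. The Ricker wavelet of their application fits this description only after truncation, and their experiments include heavily overlapping pulses, three or five samples apart.

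We ask how much of this insensitivity to amplitudes is possible for the wavelet itself, at such separations, by any method. The only restriction is that each decision reads a window of radius $R$. This covers a fixed number of local iterations and convolutional networks of any width, with learned or prescribed weights.

The main contribution is an asymptotically exact answer. Consider an untruncated Ricker wavelet with dominant radial frequency $\omega_0$ and sampling interval $T_{\rm s}$, and on-grid spikes at least $\Delta\ge3$ samples apart. With no noise or sufficiently small bounded noise, the least radius that handles every amplitude ratio up to $\Gamma$ is

$$
R=(4+o(1))\,\frac{\sqrt{\log\Gamma}}{\omega_0T_{\rm s}\sqrt{\Delta(\Delta-2)}},\qquad \Gamma\to\infty. \tag{1}
$$

Thus no fixed number of local iterations works at every ratio, however large the fixed separation. On the other hand, the required radius is much smaller than the order $\log\Gamma$ that, as we also prove, a thresholded linear filter needs. This advantage of nonlinear processing begins exactly at $\Delta=3$.

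Section II reviews related work, and Section III defines the model. Section IV states the theorems. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Background and Related Work

### A. Coherence-Based Guarantees

Papyan, Sulam and Elad [2] established uniqueness and stability of convolutional sparse codes when the local sparsity is small relative to the inverse mutual coherence. Under small-coherence conditions, iterative thresholding needs a number of iterations that is at most logarithmic in the amplitude ratio [3], [4]. These conditions do not cover closely spaced seismic pulses: the coherences reported in [1] are $0.585$ and $0.764$. We make no coherence assumption.

### B. Deconvolution of Gaussian and Ricker Pulses

Convex programming recovers spikes whose separation is a sufficient multiple of the pulse width [5], [6]. The closest result for our pulses is that of Bernstein and Fernandez-Granda [7], who allow off-grid spikes and need only two samples near each spike. Prony-type methods recover $K$ Gaussian pulses from $2K$ samples [8]. Donoho [9] related the recovery of lattice spikes from low-pass data to their density.

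In these works the measurements account for the whole spike train. In our problem, arbitrarily many spikes lie outside the window and contribute to it only through their tails. We are not aware of earlier sharp bounds for this problem.

### C. Sampling Theory and Linear Recurrences

Recovery from a finite window has been studied for oversampled bandlimited functions, a linear model in which the error decays exponentially with the window length [10], [11].

We borrow several tools. Passing to limits of translates is Beurling's method, which Gröchenig, Romero and Stöckler [12] applied to generators of Gaussian type. Converting Gaussian sums into power series is standard [8], [13]. Touching a function by parabolas comes from the theory of viscosity solutions [14].

We also use the following form of the Skolem–Mahler–Lech theorem [15], [16]. *Suppose that a complex linear recurrence has nonzero characteristic roots, and that no quotient of two distinct roots is a root of unity. Then every solution with infinitely many zero terms is identically zero.* The relevance of this theorem to uniqueness in Prony systems was noted in [17].

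## III. Problem Formulation

### Signal model

Signals are real sequences on $\mathbb Z$, and logarithms are natural. We observe

$$
y[k]=\sum_{u}g[k-u]\,x[u]+e[k],\qquad \|e\|_\infty\le\varepsilon .
$$

*Definition 1: Gaussian-Tailed Pulse.* A pulse is Gaussian-tailed with rate $a>0$ if $g[k]=p[k]e^{-ak^2}$, where $p[k]\ne0$ for large $|k|$ and $p[k+1]/p[k]\to1$ as $k\to\pm\infty$. Its transfer function

$$
G(w)=\sum_k g[k]w^k
$$

is holomorphic on $\mathbb C\setminus\{0\}$. The pulse is *nonresonant* if no quotient of two distinct zeros of $G$ is a root of unity.

Every nonzero polynomial times a Gaussian is Gaussian-tailed. In particular, this holds for the sampled Ricker wavelet

$$
g[k]=(1-2ak^2)e^{-ak^2},\qquad a=\omega_0^2T_{\rm s}^2/4. \tag{2}
$$

*Definition 2: Admissible Codes.* For positive integers $s,L$ and for $\Gamma\ge1$, the class $\mathcal X(s,L,\Gamma)$ consists of the sequences with at most $s$ nonzero entries in any $L$ consecutive positions, each of magnitude in $[1,\Gamma]$. We write

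$$
\kappa=\frac{L}{2s}.
$$

Minimal separation $\Delta$ is the case $s=1$, $L=\Delta$.

*Definition 3: Tolerable Dynamic Range.* A detector of radius $R$ is any function of $y[-R],\dots,y[R]$ that declares whether $x[0]\ne0$. It may depend on $g,s,L,\Gamma$ and $\varepsilon$. It is *correct* if it answers correctly for every $x\in\mathcal X(s,L,\Gamma)$ and every allowed noise. We let $\Gamma_\varepsilon(R)$ be the supremum of those $\Gamma$ for which a correct detector exists, or $1$ if there are none.

Applying a correct detector at every position recovers the whole support. Clearly $\Gamma_\varepsilon(R)\le\Gamma_0(R)$. In all limits below, $g,s,L$ and $\varepsilon$ are fixed.

## IV. Theoretical Analysis

### A. Gaussian-Tailed Pulses

**Theorem 1** (Indistinguishable Codes in the Noiseless Case). *Let $g$ be Gaussian-tailed with rate $a$, and let $\kappa\ge1$. For every $\eta>0$ and all sufficiently large $R$, there are codes*

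$$
x,x'\in\mathcal X\big(s,L,\exp((a\kappa(\kappa-1)+\eta)R^2)\big)
$$

*with disjoint supports in $[-(\kappa+\eta)R,(\kappa+\eta)R]$, such that $x[0]\neq0$ and $g*x=g*x'$ on $[-R,R]$. Consequently,*

$$
\limsup_{R\to\infty}\frac{\log\Gamma_0(R)}{R^2}\le a\kappa(\kappa-1).
$$

*Proof:* see Appendix B.

The two codes are finitely supported and give exactly the same window. Even a randomized detector therefore errs on one of them with probability at least $1/2$. The next theorem shows that the constant is optimal, also in the presence of noise.

**Theorem 2** (Sharp Limit in the Presence of Noise). *Let $g$ be Gaussian-tailed with rate $a$ and nonresonant, and let $\kappa>1$. There is $\varepsilon_0=\varepsilon_0(g,s,L)>0$ such that, for $0\le\varepsilon<\varepsilon_0$,*

$$
\lim_{R\to\infty}\frac{\log\Gamma_\varepsilon(R)}{R^2}=a\kappa(\kappa-1).
$$

*Proof:* see Appendix C.

The constant has an informal explanation. Suppose that the amplitudes in the difference of two codes grow like $e^{bu^2}$. The spike at $u$ is then most prominent near the sample $(1-b/a)u$, because stronger spikes farther out cover its center. The spikes have density at most $1/\kappa$. They can cancel at every sample only if this compression raises their density to one, which requires $b\ge a(1-1/\kappa)$. At the critical value of $b$, cancellation on $[-R,R]$ uses spikes out to distance $\kappa R$, where the log-amplitude is $a\kappa(\kappa-1)R^2$.

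### B. The Ricker Wavelet

A *thresholded linear filter* is a detector that declares a spike when $\big|\sum_{|k|\le R}\phi[k]y[k]\big|>\tau$, for fixed $\phi$ and $\tau$. Define $\Gamma^{\rm lin}_\varepsilon(R)$ as in Definition 3, allowing only these detectors.

**Theorem 3** (Ricker Wavelet). *Let $g$ be the wavelet (2), with any $a>0$. Then $g$ is nonresonant, and $G$ has exactly one zero $\lambda$ in $(1,\infty)$. Moreover, there is $\varepsilon_1=\varepsilon_1(a)>0$ such that, for $0\le\varepsilon<\varepsilon_1$:*

1. *For all $s$ and $L$, $\;R^{-1}\log\Gamma^{\rm lin}_\varepsilon(R)\to\log\lambda$.*
2. *If $\kappa\le1$, then $R^{-1}\log\Gamma_\varepsilon(R)\to\log\lambda$.*

*Proof:* see Appendix D.

Theorems 2 and 3 cover every separation for the Ricker wavelet. For sufficiently small $\varepsilon\ge0$,

$$
\log\Gamma_\varepsilon(R)\sim
\begin{cases}
R\log\lambda, & \Delta\le2,\\[2pt]
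\tfrac14\,a\,\Delta(\Delta-2)\,R^2, & \Delta\ge3.
\end{cases} \tag{3}
$$

Inverting the second line gives (1).

These statements also bound iteration counts. If each iteration of a solver enlarges its receptive radius by at most $\ell$, then the number of iterations is at least the right side of (1) divided by $\ell$. This applies to Algorithms 2–4 of [1] and their learned versions, run with finite filters on data generated by (2).

## V. Examples

### A. Seismic Parameters

For the values $\omega_0=80\pi$ and $T_{\rm s}=4$ ms used in [1], we have $a\approx0.253$. The coefficient of $R^2$ in (3) is about $0.19$ for $\Delta=3$ and $0.95$ for $\Delta=5$. By comparison, the leading terms of the Poisson summation formula for $G$ give the numerical estimate

$$
\log\lambda\approx2\sqrt2\,\pi e^{-\pi^2/(2a)}\approx3\times10^{-8}.
$$

### B. An Explicit Extremal Pair

For the Gaussian $g[k]=e^{-ak^2}$, the codes of Theorem 1 have a closed form. Given a set $U$ of $2R+2$ integers, put

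$$
z[u]=\frac{e^{au^2}}{\prod_{v\in U\setminus\{u\}}\sinh(a(u-v))}\quad(u\in U),\qquad z[u]=0\quad(u\notin U).
$$

With $w_u=e^{2au}$, the Lagrange identities

$$
\sum_{u\in U}\frac{w_u^m}{\prod_{v\in U\setminus\{u\}}(w_u-w_v)}=0,\qquad 0\le m\le2R,
$$

say exactly that $g*z=0$ on $[-R,R]$.

Let $\kappa\ge1$, and let $U$ consist of the $2R+2$ integers nearest the origin with residues $0,\dots,2s-1$ modulo $L$. For $u\in U$ we have $\sum_{v\in U}|u-v|=u^2/\kappa+\kappa R^2+O(R)$, and hence

$$
\log|z[u]/z[0]|=a(1-1/\kappa)u^2+O(R).
$$

Rescaling $z$ and splitting it between the first $s$ and the last $s$ residues gives $z=x-x'$.

### C. A Resonant Pulse

Nonresonance cannot be omitted from Theorem 2. For $g[k]=ke^{-ak^2}$, the even-indexed and the odd-indexed entries each sum to zero, so $G(1)=G(-1)=0$. Let $x=1$ on $4\mathbb Z$ and $x'=-1$ on $4\mathbb Z+2$, with zeros elsewhere. These codes have separation $4$ and amplitude ratio $1$, yet $g*x=g*x'$ everywhere.

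## VI. Conclusions

For on-grid spikes, an untruncated Ricker wavelet and small bounded noise, we have determined the leading term of $\log\Gamma_\varepsilon(R)$ at every separation. No bounded receptive field removes the dependence on the amplitude ratio. From a separation of three samples onward, however, nonlinear local processing reduces the required radius from order $\log\Gamma$ to order $\sqrt{\log\Gamma}$.

The proofs use compactness, so they give neither a numerical value of $\varepsilon_0$ nor a rate for the $o(1)$ terms. It remains open whether a simple normalized iteration attains (1), and what replaces (1) for off-grid spikes or attenuated, time-variant wavelets.

## Appendix A

**Two Lemmas on the Tail of the Pulse**

Assume $\kappa\ge1$. Definition 1 gives constants $k_0$ and $C$ such that, for $|k|\ge k_0$ and all $v$,

$$
|p[v]|\le Ce^{|v|},\qquad |p[k]|\ge C^{-1}e^{-|k|},\qquad |p[k-v]|\le Ce^{|v|}|p[k]|. \tag{4}
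$$

To see this, choose $k_0$ so that consecutive ratios on both tails lie in $[1/e,e]$. This gives the first two bounds, and also the third when $k$ and $k-v$ lie on the same tail. Otherwise $|k|+|k-v|\le|v|+2k_0$, and the third bound follows from the first two after enlarging $C$.

Call a sequence *thin* if it has at most $2s$ nonzero entries in any $L$ consecutive positions. The difference of two admissible codes is thin. Put

$$
S=\{u\in\mathbb Z: u\bmod L\in\{0,\dots,2s-1\}\}.
$$

For a sequence $f$, a set $T\subseteq\mathbb Z$ and a real number $b$, call $(f,T,b)$ *subcritical* in either of two cases:

- **(i)** $f$ is thin, $T=\mathbb Z$, and $b<a(1-1/\kappa)$.
- **(ii)** $T$ is a translate of $S$ with at most one point removed, and $b<a(1-\kappa)$.

In both cases $b<a$. For fixed $b$, each case is preserved under pointwise limits of $f$ and of the indicator of $T$.

**Lemma 1.** *Let $(\zeta,T,b)$ be subcritical, with $\zeta[0]=1$ and $|\zeta[v]|\le e^{bv^2+a|v|}$ for all $v$. Then $F(w)=\sum_v\zeta[v]e^{-av^2}w^v$ satisfies $F(e^{2aj})\ne0$ for some $j\in T$.*

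*Proof.* The function $F$ is holomorphic on $\mathbb C\setminus\{0\}$ and is not identically zero. Suppose that $F(e^{2aj})=0$ for all $j\in T$.

*Case (i).* Let $U=\operatorname{supp}\zeta\setminus\{0\}$ and

$$
P(w)=\prod_{u\in U}\big(1-e^{-2a|u|}w^{\operatorname{sgn}u}\big)=\sum_jc_jw^j .
$$

Then $P(1)>0$, and $P(e^{2au})=0$ for $u\in U$. For every integer $v$,

$$
\sum_j|c_j|e^{2ajv}\le\prod_{u\in U}\big(1+e^{-2a|u|+2av\operatorname{sgn}u}\big)\le\exp\big(av^2/\kappa+O(|v|+1)\big). \tag{5}
$$

We check the last inequality for $v\ge0$, the other sign being symmetric. The factors with $u\notin[1,v]$ have a bounded product. Each remaining factor is at most $2e^{2a(v-u)}$, and thinness gives

$$
\sum_{u\in U\cap[1,v]}(v-u)=\sum_{m=1}^{v-1}|U\cap[1,m]|\le\frac{v^2}{2\kappa}+2sv .
$$

Since $b-a+a/\kappa<0$, inequality (5) justifies exchanging the sums in

$$
0=\sum_jc_jF(e^{2aj})=\sum_v\zeta[v]e^{-av^2}P(e^{2av})=P(1).
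$$

This is a contradiction.

*Case (ii).* Let $J(r)$ be the mean of $\log|F|$ on the circle $|w|=e^r$. Jensen's formula for an annulus states that, counting multiplicities,

$$
J(r)+J(-r)-2J(0)=\sum_{F(w)=0}\big(r-\big|\log|w|\big|\big)_+ .
$$

Take $r=2an$ with $n$ a large integer. The right side is at least

$$
2a\sum_{j\in T}(n-|j|)_+=2an^2/\kappa+O(n).
$$

Bounding $F$ term by term gives $J(\pm2an)\le a^2n^2/(a-b)+O(n)$. Hence $1/\kappa\le a/(a-b)$, that is, $b\ge a(1-\kappa)$. This is again a contradiction. ∎

The second lemma says that a spike touched by a steep parabola cannot be cancelled at all the samples where it is most prominent.

**Lemma 2.** *For each $b$ there is $M=M(g,s,L,b)>0$ with the following property. Suppose that $(f,T,b)$ is subcritical, $f[0]=1$, and*

$$
|f[v]|\le e^{\sigma v+bv^2}\quad\text{for all }v,\qquad\text{where }|\sigma|\ge M.
$$

*Then some $t\in T$ satisfies*

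$$
\Big|t+\frac{\sigma}{2a}\Big|\le M,\qquad |(g*f)[t]|\ge\exp\Big(-\frac{\sigma^2}{4a}-M|\sigma|\Big).
$$

*Proof.* Otherwise, for each positive integer $n$ there is a counterexample $(f_n,T_n,\sigma_n)$ to the statement with $M=n$. Let $t_n$ be an integer nearest to $-\sigma_n/(2a)$, and put $\zeta_n[v]=f_n[v]e^{2at_nv}$. Then $|t_n|\to\infty$, $\zeta_n[0]=1$, and $|\zeta_n[v]|\le e^{bv^2+a|v|}$.

Pass to a subsequence on which the same case, (i) or (ii), holds and on which $\zeta_n\to\zeta$ and $T_n-t_n\to T$ pointwise. The limit satisfies the hypotheses of Lemma 1.

Fix $j\in T$ and write $t=t_n+j$, which belongs to $T_n$ for large $n$. By Definition 1, the bounds (4) and dominated convergence,

$$
\frac{(g*f_n)[t]}{g[t]}=\sum_v\zeta_n[v]\,e^{-av^2+2ajv}\,\frac{p[t-v]}{p[t]}\longrightarrow F(e^{2aj}).
$$

By (4), $|g[t]|\ge\exp(-\sigma_n^2/(4a)-C_j|\sigma_n|)$ for large $n$, with $C_j$ independent of $n$. Since $f_n$ is a counterexample, the quotient above eventually has magnitude at most $e^{(C_j-n)|\sigma_n|}$, which tends to zero. Thus $F(e^{2aj})=0$ for all $j\in T$, contradicting Lemma 1. ∎

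## Appendix B

**Proof of Theorem 1**

We first show that spikes on $S$ can produce any data in the window, even if one position is forbidden.

**Lemma 3.** *Let $\kappa\ge1$ and $\beta>a(\kappa-1)$. There is a constant $C$ such that the following holds for all $R\ge1$, with*

$$
A=(1+\beta/a)R+C,\qquad H=\exp\big(\beta(1+\beta/a)R^2+CR\big).
$$

*For every integer $u_0$ and every vector $d$ indexed by $[-R,R]$, there is $z$ supported in $I=(S\setminus\{u_0\})\cap[-A,A]$ such that $g*z=d$ on $[-R,R]$ and $\|z\|_1\le H\|d\|_1$.*

*Proof.* Let $\phi\neq0$ be supported in $[-R,R]$, and put $h[u]=\sum_k\phi[k]g[k-u]$. We claim that

$$
\|\phi\|_\infty\le H\max_{u\in I}|h[u]|. \tag{6}
$$

The reflected pulse $\check g[k]=g[-k]$ is Gaussian-tailed. Let $M$ be its constant in Lemma 2 for $b=-\beta$, and put $N=M/(2\beta)$. Choose $k_*$ to maximize $|\phi[k]|e^{\beta(|k|+N)^2}$. Then $|k_*|\le R$ and

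$$
|\phi[k_*]|\ge\|\phi\|_\infty e^{-\beta(R+N)^2}.
$$

Let $\iota=1$ if $k_*\ge0$, and $\iota=-1$ otherwise. Since $\big||k_*|+N+\iota v\big|\le|k_*+v|+N$, the sequence $f[v]=\phi[k_*+v]/\phi[k_*]$ satisfies

$$
|f[v]|\le e^{\sigma v-\beta v^2},\qquad\sigma=-2\beta\iota(|k_*|+N).
$$

Here $M\le|\sigma|\le2\beta(R+N)$. Apply case (ii) of Lemma 2 with $T=(S\setminus\{u_0\})-k_*$, noting that $h[k_*+t]=\phi[k_*](\check g*f)[t]$. We obtain $u=k_*+t\in S\setminus\{u_0\}$ with

$$
|u|\le R+\frac\beta a(R+N)+M
$$

and

$$
|h[u]|\ge\|\phi\|_\infty\exp\big(-\beta(1+\beta/a)(R+N)^2-2\beta M(R+N)\big).
$$

This proves (6) for a suitable $C$.

Let $\mathbf B$ be the matrix $(g[k-u])_{|k|\le R,\,u\in I}$. The image under $\mathbf B$ of the $\ell_1$ ball of radius $H$ is compact and convex, with support function $H\|\mathbf B^T\phi\|_\infty$. By (6), this dominates $\|\phi\|_\infty$, the support function of the unit $\ell_1$ ball. The image therefore contains that ball. ∎

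Now put $S_A=S\cap[-A,A]$ and $n=|S_A|=O(R)$. For each $u\in S_A$, use Lemma 3 with $u_0=u$ to cancel the window produced by a unit spike at $u$. This gives $z_u$ supported in $S_A$ with

$$
z_u[u]=1,\qquad g*z_u=0\text{ on }[-R,R],\qquad\|z_u\|_\infty\le1+H\|g\|_1 .
$$

Let $z=\sum_{u\in S_A}\xi_uz_u$, where the $\xi_u$ are independent and uniform on $[-2n,2n]$. Conditionally on the other coefficients, $z[u]$ is uniform on an interval of length $4n$, so $\Pr(|z[u]|<1)\le1/(2n)$. By the union bound, some choice of coefficients satisfies

$$
1\le|z[u]|\le2n^2(1+H\|g\|_1)\qquad\text{for all }u\in S_A .
$$

Let $x=z$ on the residues $0,\dots,s-1$ modulo $L$, and let $x'=-z$ on the residues $s,\dots,2s-1$, with zeros elsewhere. These codes have the required sparsity and disjoint supports. Also $x[0]\ne0$ and $x-x'=z$.

As $\beta\downarrow a(\kappa-1)$, we have $1+\beta/a\to\kappa$ and $\beta(1+\beta/a)\to a\kappa(\kappa-1)$. Choosing $\beta$ close enough to this limit, and then $R$ large, proves the theorem. ∎

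## Appendix C

**Proof of Theorem 2**

Throughout this appendix, $g$ is nonresonant and $\kappa>1$. Put $b_*=a(1-1/\kappa)>0$. Call $z$ *moderate* if $z[u]=O(e^{b'u^2})$ for some $b'\in(0,b_*)$.

**Lemma 4.** *If $z$ is thin and moderate and $g*z=0$, then $z=0$.*

*Proof.* Suppose that $z\ne0$, and choose $b\in(b',b_*)$. For each integer $n$, the maximum

$$
m_n=\max_u|z[u]|e^{-b(u-n)^2}
$$

is positive and is attained at some $u_n$. The sequence $f[v]=z[u_n+v]/z[u_n]$ satisfies $|f[v]|\le e^{\sigma v+bv^2}$ with $\sigma=2b(u_n-n)$. Since $g*f=0$, case (i) of Lemma 2 forces $|\sigma|<M$.

Using $u_n$ as a candidate in the definition of $m_{n\pm1}$ gives $m_{n\pm1}\ge m_ne^{-M-b}$. This holds for every $n$, so

$$
|z[n]|\le m_n\le m_0r^{|n|},\qquad r=e^{M+b}.
$$

Let $Q$ be the monic polynomial whose zeros, with multiplicities, are the finitely many zeros of $G$ in $1/r\le|w|\le r$. Let $q$ be its coefficient sequence. The function $Q/G$ is holomorphic on a slightly larger annulus, so its Laurent coefficients $\psi$ satisfy $\sum_k|\psi[k]|r^{|k|}<\infty$. By absolute convergence,

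$$
q*z=(\psi*g)*z=\psi*(g*z)=0 .
$$

If $Q=1$, then $z=0$. Otherwise $z$ satisfies a linear recurrence whose characteristic roots are reciprocals of zeros of $G$. No quotient of distinct roots is a root of unity. Since $2s<L$, the thin sequence $z$ vanishes at infinitely many positive indices. The Skolem–Mahler–Lech theorem gives $z[n]=0$ for $n\ge0$, and running the recurrence backward gives $z=0$. Both cases contradict our assumption. ∎

**Lemma 5.** *For each $b\in(0,b_*)$ there is $C_b$ with the following property. If $z$ is thin and $|z[u]|e^{-bu^2}$ attains its maximum $m$ at $u_*$, then*

$$
m\le C_b\max\big\{|(g*z)[k]|:\ |k|\le(1-b/a)|u_*|+C_b\big\}.
$$

*Proof.* We may assume that $m=1$. If $|u_*|$ is large, apply case (i) of Lemma 2 to $f[v]=z[u_*+v]/z[u_*]$, with $\sigma=2bu_*$. It gives a sample $k=u_*+t$ with $|k-(1-b/a)u_*|\le M$ and

$$
|(g*z)[k]|\ge\exp\big(b(1-b/a)u_*^2-2bM|u_*|\big).
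$$

The right side is at least $1$ when $|u_*|$ exceeds a constant $K$ that does not depend on $z$. This settles the case $|u_*|>K$.

Suppose that no constant works for $|u_*|\le K$. Then there are thin sequences $z_n$ with $|z_n[u]|\le e^{bu^2}$, with equality somewhere in $[-K,K]$, and with $|g*z_n|<1/n$ on $[-n,n]$. A subsequence converges pointwise to a nonzero, thin, moderate sequence $z$. Dominated convergence gives $g*z=0$, contradicting Lemma 4. ∎

Put $C_*=C_{b_*/2}$. Every thin, moderate $z$ satisfies

$$
\|z\|_\infty\le C_*\|g*z\|_\infty . \tag{7}
$$

Indeed, suppose that the right side is finite. Applying Lemma 5 with some $b\in(b',b_*)$ to all translates of $z$ shows that $z$ is bounded. We may then apply it to all translates with $b=b_*/2$, which gives (7).

Set $\varepsilon_0=1/(2C_*)$. Fix $\varepsilon<\varepsilon_0$ and $0<B<a\kappa(\kappa-1)$, and put $\Gamma=e^{BR^2}$. Consider the detector that declares a spike exactly when some $x\in\mathcal X(s,L,\Gamma)$ with $x[0]\ne0$ satisfies $|y-g*x|\le\varepsilon$ on $[-R,R]$.

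This detector never misses a spike. Suppose that it can raise a false alarm for infinitely many $R$. For each such $R$, subtracting the true code from the consistent one gives a thin sequence $z_R$ with

$$
|z_R[0]|\ge1,\qquad\|z_R\|_\infty\le2e^{BR^2},\qquad|g*z_R|\le2\varepsilon\text{ on }[-R,R].
$$

Since $b_*/(1-b_*/a)^2=a\kappa(\kappa-1)$, we can choose $b\in(0,b_*)$ with $b/(1-b/a)^2>B$. Let $u_*$ maximize $|z_R[u]|e^{-bu^2}$. Comparison with $u=0$ gives $bu_*^2\le BR^2+\log2$. Hence $(1-b/a)|u_*|+C_b\le R$ for large $R$, and Lemma 5 yields

$$
|z_R[u]|\le2\varepsilon C_be^{bu^2}\qquad\text{for all }u .
$$

A subsequence therefore converges pointwise to a thin, moderate $z$ with $|z[0]|\ge1$. By dominated convergence, $\|g*z\|_\infty\le2\varepsilon$. Now (7) gives $1\le2C_*\varepsilon<1$, a contradiction.

Thus $\Gamma_\varepsilon(R)\ge e^{BR^2}$ for all large $R$. Letting $B\uparrow a\kappa(\kappa-1)$ and using Theorem 1 proves the theorem. ∎

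## Appendix D

**Proof of Theorem 3**

*Step 1: Zeros off the negative axis.* We use Jacobi's triple product: for $0<\varrho<1$,

$$
\theta_\varrho(w):=\sum_k\varrho^{k^2}w^k=\prod_{n\ge1}(1-\varrho^{2n})(1+\varrho^{2n-1}w)(1+\varrho^{2n-1}/w). \tag{8}
$$

With $\varrho=e^{-a}$ and $D=w\,d/dw$,

$$
G=(1-\sqrt{2a}\,D)(1+\sqrt{2a}\,D)\,\theta_\varrho .
$$

Define $G_N$ by the same formula, with the product (8) truncated at $n=N$. Then $G_N\to G$ locally uniformly on $\mathbb C\setminus\{0\}$.

The truncated product has $2N$ distinct negative zeros. Under the substitution $w=-e^t$, the operator $D$ becomes $d/dt$. For real $c\neq0$ we have $f+cf'=ce^{-t/c}(e^{t/c}f)'$, so two applications of Rolle's theorem show that $G_N$ has at least $2N-2$ negative zeros.

For large $N$, the function $G_N$ is a nonzero Laurent polynomial with exponents in $[-N,N]$. It therefore has at most two zeros in $\mathbb C\setminus(-\infty,0]$. By Hurwitz's theorem, so does $G$.

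The Fourier transform of $(1-2at^2)e^{-at^2}$ is a positive multiple of $\omega^2e^{-\omega^2/(4a)}$, so Poisson summation gives $G(1)>0$. Since $g[k]<0$ for all large $|k|$, we have $G(r)\to-\infty$ as $r\to\infty$. Also $G(w)=G(1/w)$. The zeros of $G$ off the negative axis are therefore exactly one number $\lambda>1$ and its reciprocal, and $G>0$ on $(1/\lambda,\lambda)$.

*Step 2: No zeros in $[-\lambda,-1/\lambda]$.* Let $\Phi(t)=\sum_ne^{-a(t-2n)^2}$. By Poisson summation, $\Phi(t)$ is a positive multiple of $\theta_{\varrho_1}(e^{i\pi t})$, where $\varrho_1=e^{-\pi^2/(4a)}$. By (8), it is a positive multiple of

$$
\prod_{n\ge1}\big(1+2\varrho_1^{2n-1}\cos\pi t+\varrho_1^{4n-2}\big),
$$

which is minimal at $t=1$. Consequently,

$$
\sum_{k\text{ odd}}g[k]=-\frac{\Phi''(1)}{2a}\le0 .
$$

Put $k_1=(2a)^{-1/2}$. The entry $g[k]$ has the sign of $k_1-|k|$. Hence, for $r>0$,

$$
G(r)-G(-r)=2\sum_{k\text{ odd}}g[k]\cosh(k\log r)\le2\cosh(k_1\log r)\sum_{k\text{ odd}}g[k]\le0,
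$$

and the first inequality is strict unless $r=1$. Together with Step 1, this gives $G(-r)>0$ for $1/\lambda\le r\le\lambda$.

All zeros of $G$ are real, and no two are negatives of each other. Thus $g$ is nonresonant. Moreover, $G$ has no zeros in the annulus $1/\lambda<|w|<\lambda$.

*Step 3: A linear detector.* Let $\psi$ be the Laurent coefficients of $1/G$ in this annulus. For each $r\in(1,\lambda)$ we have $\psi[k]=O(r^{-|k|})$. Since $\psi*g*x=x$ for bounded $x$,

$$
\Big|\sum_{|k|\le R}\psi[-k]y[k]-x[0]\Big|\le\varepsilon\|\psi\|_1+C_r\Gamma r^{-R}.
$$

Put $\varepsilon_1=1/(2\|\psi\|_1)$. For $\varepsilon<\varepsilon_1$, thresholding at $1/2$ is correct whenever $\Gamma\le c\,r^R$, where $c>0$ does not depend on $R$. Letting $r\uparrow\lambda$ gives the lower bounds in both parts of the theorem.

*Step 4: The upper bound for linear filters.* Fix $\gamma>0$. The Gaussian decay of $g$ gives

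$$
E_R:=\sum_{|k|\le R}\ \sum_{|u|>(1+\gamma)R}|g[k-u]|\,\lambda^{|u|}\le\exp\big(-a\gamma^2R^2+O(R)\big). \tag{9}
$$

Let $(\phi,\tau)$ be a correct thresholded linear filter, and put $h=g*\phi$. Since $g$ is even, $h[u]$ is the response to a unit spike at $u$. Testing a unit spike at $0$, and a spike of size $\Gamma$ at $u\ne0$, gives $|h[0]|>\tau\ge\Gamma|h[u]|$.

Rescale so that $h[0]=1$. Then $|h[u]|\le1/\Gamma$ for $u\ne0$, and $\|\phi\|_\infty=\|\psi*h\|_\infty\le\|\psi\|_1$. Because $G(\lambda)=0$, we have $\sum_uh[u]\lambda^u=0$. Therefore

$$
1\le\frac1\Gamma\sum_{|u|\le(1+\gamma)R}\lambda^u+\|\psi\|_1E_R .
$$

It follows that $\Gamma=O(\lambda^{(1+\gamma)R})$. Letting $\gamma\downarrow0$ proves part 1.

*Step 5: The upper bound for $\kappa\le1$.* The sequence $\lambda^u+\lambda^{-u}$ is at least $2$ everywhere, and its convolution with $g$ is zero. Truncate it to $|u|\le(1+\gamma)R$. The resulting data on $[-R,R]$ have $\ell_1$ norm at most $2E_R$.

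Cancel these data by Lemma 3, applied with the auxiliary parameters $(s,L)=(1,2)$, for which $S=\mathbb Z$. Choose $\beta>0$ so small that $\beta/a<\gamma$ and $\beta(1+\beta/a)<a\gamma^2$. By (9), for large $R$ the correction is supported in the truncation interval and has $\ell_1$ norm less than $1$.

The corrected sequence $z$ satisfies $g*z=0$ on $[-R,R]$. Its entries on the truncation interval lie in $[1,3\lambda^{(1+\gamma)R}]$, and it vanishes elsewhere. Let $x=z$ on the even positions and $x'=-z$ on the odd positions, with zeros elsewhere.

For the original parameters, each of these codes has at most $\lceil L/2\rceil\le s$ spikes in any $L$ consecutive positions. They give the same window, while $x[0]\ne0=x'[0]$. Hence $\Gamma_0(R)\le3\lambda^{(1+\gamma)R}$ for large $R$. Letting $\gamma\downarrow0$ proves part 2. ∎
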